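# A SHARP PENALTY WEIGHT FOR KURTOSIS-BASED BLIND SEPARATION OF ANY NUMBER OF SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the blind separation criterion that maximizes the absolute kurtoses of unit-power outputs while penalizing their cross-correlations with a weight $\beta$. Papadias showed that it has no undesired local minima for two identically distributed sources, when $\beta$ is twice their absolute kurtosis. We treat noiseless complex mixtures of any number of independent unit-variance sources, whose kurtoses are nonzero and of one sign but need not be equal. We prove that if $\beta$ is at least $3/2$ times the largest absolute kurtosis, then every non-separating stationary point has a direction of negative curvature. For this class of sources the constant $3/2$ is the best possible, for every number of sources from two onward.

## 1. INTRODUCTION

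A blind multi-user receiver must extract a source at each output and keep different outputs from extracting the same source. Kurtosis maximization under a power constraint achieves the first goal [12]. For the second, Papadias [9] proposed either to constrain the outputs to be uncorrelated or to penalize their correlations. The penalty is attractive because it avoids joint orthogonalization of the outputs. Theorem II of [9] excludes undesired local minima for both criteria, for two identically distributed sources and one value of the penalty weight.

Much more is now known under exact decorrelation. An algorithm with Gram–Schmidt orthogonalization was analyzed in [10]. Zhai et al. [13] conjectured that the only local maxima of the entrywise $\ell_4$ norm on the real orthogonal group are the signed permutations. This was proved by Boumal [1] and, independently, by Jin [5]. These results do not cover the penalized criterion, whose stationary points can be far from orthogonal and can even be singular. Correlation penalties have also been studied with the constant modulus cost [2], [4], [11], and Ge et al. [3] excluded undesired minima for a cost built from fourth-order cross-cumulants. We know of no proof for the penalized criterion of [9] with more than two sources.

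We give such a proof for $p$ sources and $n\le p$ outputs, with complex coefficients and exact noiseless statistics. The source kurtoses $K_l$ may be any nonzero numbers of one sign, and the weight may be any $\beta\ge\frac32\max_l|K_l|$. In particular, the weight chosen in [9] works for every $p$. We also show that, for each $n=p\ge2$, the statement becomes false if $3/2$ is lowered.

One of our two perturbations is adapted from the largest-entry rotation of [5]. It is not sufficient here, because two correlated outputs may share one source. We show that this is the only way in which it can fail, and we remove that configuration with a second perturbation.

Section 2 gives the model and the conditions that a local minimum must satisfy. Section 3 proves the main result, Section 4 constructs undesired minima for smaller weights, and Section 5 concludes.

## 2. OPTIMALITY CONDITIONS

Let $a_1,\dots,a_p$ be independent sources with zero mean, unit variance and finite fourth moments. The kurtosis is $K(a)=E|a|^4-2(E|a|^2)^2-|Ea^2|^2$. We assume that the $K_l=K(a_l)$ are nonzero and of one sign, and we put $w_l=|K_l|$.

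The outputs are $z_j=\sum_l g_{lj}a_l$ for $j=1,\dots,n$, where $n\le p$. The channel/beamformer cascade is $G=(g_{lj})\in\mathbb C^{p\times n}$, with columns $G_j$. We call $G$ *separating* if its columns are distinct coordinate vectors $e_l$, up to phases.

Since $K(z_j)=\sum_lK_l|g_{lj}|^4$, the penalized criterion [9, Eq. (20)] reads

$$\min_G\ F(G)=-\sum_{l,j}w_l|g_{lj}|^4+\beta\sum_{i<j}|G_i^HG_j|^2\quad\text{subject to }\|G_j\|=1\text{ for all }j. \tag{1}$$

Put $b=\beta/2$ and $\Gamma=G^HG-I$. The penalty is then $b\|\Gamma\|^2$, in the Frobenius norm. We expand the Lagrangian $F+2\sum_j\nu_j(\|G_j\|^2-1)$, with the penalty in this form, at $G+V$. The linear term vanishes exactly when

$$GY=\hat G,\qquad Y=b\Gamma+\operatorname{diag}(\nu_j),\qquad \hat g_{lj}=w_l|g_{lj}|^2g_{lj}. \tag{2}$$

The quadratic term is $2Q(V)$, where

$$Q(V)=\frac b2\|G^HV+V^HG\|^2+\operatorname{tr}(VYV^H)-\sum_{l,j}w_l\Big(|g_{lj}v_{lj}|^2+2\big(\operatorname{Re}\bar g_{lj}v_{lj}\big)^2\Big). \tag{3}$$

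A direction $V$ is tangent to the constraints if $\operatorname{Re}G_j^HV_j=0$ for all $j$. We call a feasible $G$ *stable* if it satisfies (2) and $Q(V)\ge0$ for every tangent $V$. Every local minimum is stable.

Define $\kappa_j=\sum_lw_l|g_{lj}|^4$ and $\sigma_j=\|\Gamma e_j\|^2$. The inner product of column $j$ of (2) with $G_j$ gives

$$\kappa_j=\nu_j+b\sigma_j. \tag{4}$$

The rows of $G$ need not have unit norm. The next theorem controls them.

**Theorem I:** *Let $w_1=1$ and $b\ge3/4$. Let $G$ be stable, with a nonzero first row $r^T$ whose entries are real and nonnegative. Put $x_j=r_j^2$, $R=\sum_jx_j$ and $\rho=\sum_jx_j^2$. Then:*

(C1) *$(Yr)_j=r_j^3$ and $\nu_j\ge x_j^3/\rho$ for every $j$;*

(C2) *$bR(R-1)\le\rho-\sum_j\nu_jx_j\le\rho-\sum_jx_j^4/\rho$;*

(C3) *$R\le3/2$.*

**Proof:** We first show that $Y$ is positive semidefinite. Fix $v\ne0$ in $\mathbb C^n$. If $\operatorname{rank}G<p$, choose $d\ne0$ with $G^Hd=0$, as is usual in low-rank semidefinite optimization [6]. Otherwise $G$ is square and invertible, and we choose $d$ with $G^Hd=\sqrt{-1}\,v$. In both cases $V=dv^H$ satisfies $G^HV+V^HG=0$. Hence $0\le Q(V)\le\|d\|^2\,v^HYv$.

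The first row of (2) gives $(Yr)_j=r_j^3$, and so $r^TYr=\rho$. The Cauchy–Schwarz inequality for $Y$ gives $r_j^6\le\nu_j\rho$. This proves (C1).

Next, $\rho=r^TYr=b(\|Gr\|^2-R)+\sum_j\nu_jx_j$, and the first entry of $Gr$ is $R$. This proves (C2).

Finally, Hölder's inequality gives

$$\Big(\sum x_j^2\Big)^3\le\Big(\sum x_j\Big)^2\sum x_j^4. \tag{5}$$

Thus $bR(R-1)\le\rho-\rho^2/R^2\le R^2/4$, and (C3) follows. □

## 3. ANALYSIS OF THE PENALIZED CRITERION

Assume that $\beta\ge\frac32\max_lw_l$ and that $G$ is stable. Choose an entry that maximizes $w_l|g_{lj}|^2$, and relabel so that it is $g_{11}$. After dividing $F$ by $w_1$, we have $w_1=1$ and $b\ge3/4$. Rotate the column phases and reorder the columns so that Theorem I applies with $x_1\ge x_2\ge\cdots$. Write

$$m=x_1,\qquad \delta=1-m,\qquad h^2=\sum_{j>1}x_j^2\quad(h\ge0).$$

Then $w_l|g_{lj}|^2\le m$ for all $l,j$, and therefore $\nu_j\le\kappa_j\le m$. Our aim is to prove that $h=\delta=0$.

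### 3.1. A rotation of all the outputs

We first prove that

$$\delta\le\tfrac8{15}h. \tag{6}$$

Let $v=G^HG_1=e_1+\Gamma e_1$, and take $V=e_1v^H-G_1r^T$. The matrix $G^HV=rv^H-vr^T$ is skew-Hermitian. So $V$ is tangent and the first term of (3) vanishes. With $\alpha_j=\operatorname{Re}v_j$, (C1) gives

$$\operatorname{tr}(VYV^H)=v^HYv+h^2-m^2-2r_1\sum_{j>1}r_j^3\alpha_j.$$

The first row and column alone contribute at least

$$3m\delta^2+3m(\kappa_1-m^2)+3\sum_{j>1}x_j(\alpha_j-r_1r_j)^2$$

to the last sum in (3). Completing the square gives $2r_1r_j^3\alpha_j+3x_j(\alpha_j-r_1r_j)^2\ge\frac53mx_j^2$. Hence

$$0\le (v^HYv-\kappa_1)+\big(1-\tfrac53m\big)h^2-3m\delta^2-(3m-1)(\kappa_1-m^2). \tag{7}$$

To bound the first term, put $\eta=m-\kappa_1\in[0,m\delta]$ and $\xi=b\sigma_1$. The component of $Gv$ along $G_1$ is $\|v\|^2=1+\sigma_1$. By (2), $bGv=(b-\nu_1)G_1+\hat G_1$. The component of $Gv$ orthogonal to $G_1$ therefore has squared norm

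$$(\|\hat G_1\|^2-\kappa_1^2)/b^2\le(m\kappa_1-\kappa_1^2)/b^2=\kappa_1\eta/b^2.$$

Using $\nu_j\le m$ and (4), we obtain

$$\begin{aligned}v^HYv&=b(\|Gv\|^2-\|v\|^2)+\sum_j\nu_j|v_j|^2\\
&\le b\sigma_1(1+\sigma_1)+\kappa_1\eta/b+\nu_1+m\sigma_1\\
&=\kappa_1+(\kappa_1+\xi)(\eta+\xi)/b.\end{aligned}$$

Set $\zeta=\eta/m\in[0,\delta]$ and $\tau=(\eta+\xi)/m\ge\zeta$. Since $1/b\le4/3$, (7) yields

$$0\le\Psi:=\tfrac43m^2\tau(1+\tau-2\zeta)+\big(1-\tfrac53m\big)h^2-2m\delta+m\zeta(3m-1). \tag{8}$$

The function $\Psi$ increases with $\tau$ for $\tau\ge\zeta$, and (C1) gives $\tau=1-\nu_1/m\le h^2/(m^2+h^2)$. So (8) remains true with $\tau=h^2/(m^2+h^2)$, the value we use from now on. By (C3),

$$h^2\le m(R-m)\le m(\tfrac32-m),\qquad \tau\le1-\tfrac23m. \tag{9}$$

There are two cases.

**• The case $m\le3/5$.** Substituting both bounds (9) in (8) gives

$$\Psi/m\le\Big(-\tfrac12+\tfrac76m-m^2+\tfrac{16}{27}m^3\Big)+\zeta\Big(-1+\tfrac13m+\tfrac{16}9m^2\Big).$$

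Both polynomials increase for $m\ge0$. At $m=3/5$ they equal $-4/125$ and $-4/25$. This contradicts (8).

**• The case $m>3/5$.** Now $\tau<3/5$. Since $\Psi$ is affine in $\zeta$, it is nonnegative at $\zeta=0$ or at $\zeta=\delta$. Note that $m^2\tau=h^2(1-\tau)$.

If $\Psi\ge0$ at $\zeta=0$, dropping the nonpositive term $(1-\frac53m)h^2$ gives

$$2\delta\le\tfrac43m\tau(1+\tau)=\tfrac43h(1+\tau)\sqrt{\tau(1-\tau)}\le\tfrac{16}{15}h.$$

If $\Psi\ge0$ at $\zeta=\delta$, then

$$3m\delta^2\le h^2\Big[\tfrac43(1-\tau)(2m-1+\tau)+1-\tfrac53m\Big]\le h^2\Big[\tfrac43m^2+1-\tfrac53m\Big]\le\tfrac45mh^2.$$

The last step is $(5m-3)(4m-5)\le0$. Since $4/15<(8/15)^2$, both alternatives imply (6).

### 3.2. Concentration on two outputs

Suppose, for a contradiction, that $h>0$. Put

$$x=x_2,\qquad s=\sum_{j>2}x_j,\qquad P=m+x,\qquad u=P-1=x-\delta.$$

We show that

$$u>s\ge0,\qquad u>\tfrac25x. \tag{10}$$

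Let $q=(x+s)/h\ge1$ and $k=h/m$. Then $R=m(1+qk)$, and (6) gives $R-1\ge(q-\frac8{15})h>0$. Applying (5) to the indices $j>1$ gives $\sum_{j>1}x_j^4\ge h^4/q^2$. Dividing (C2) by $mh$, we find

$$\tfrac34\big(q-\tfrac8{15}\big)(1+qk)\le(1-q^{-2})k+(1+q^{-2})\frac{k}{1+k^2}\le\frac{1+q^{-2}}3+\frac{6-4q^{-2}}5\,k. \tag{11}$$

Here we used $k/(1+k^2)\le\frac13+\frac k5$, which follows from

$$(5+3k)(1+k^2)-15k=3k\big(k-\tfrac23\big)^2+\big(3k-\tfrac{20}9\big)^2+\tfrac5{81}.$$

For $q\ge13/10$ we have

$$\tfrac34\big(q-\tfrac8{15}\big)>\frac{1+q^{-2}}3,\qquad \tfrac34q\big(q-\tfrac8{15}\big)>\frac{6-4q^{-2}}5,$$

because both differences are positive at $13/10$ and increase from there on. So (11) forces $q<13/10$.

Since $h^2\le x(x+s)$, we get $x\ge(x+s)/q^2>(x+s)/2$, that is, $x>s$. Since $h^2\le x^2+s^2$,

$$(x-s)^2=2(x^2+s^2)-(x+s)^2\ge(2-q^2)h^2>\tfrac{31}{100}h^2>\delta^2.$$

Thus $x-s>\delta$, which is $u>s$.

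It follows from (6) that $\delta^2\le\frac{64}{225}(x^2+u^2)$. If $u\le\frac25x$, then $\delta\ge\frac35x$, and we would have $\frac9{25}\le\frac{64}{225}\cdot\frac{29}{25}$, which is false. This proves (10).

### 3.3. A perturbation of the two dominant outputs

Take the tangent direction

$$V_1=r_1(e_1-r_1G_1),\qquad V_2=-r_2(e_1-r_2G_2),\qquad V_j=0\quad(j>2).$$

We prove that $Q(V)<0$. All sums over $j$ in this subsection run over $j=1,2$.

**• Evaluation of $Q$.** Let $Z=G^HV$ and $y=2r_1r_2\operatorname{Re}\Gamma_{12}$. The diagonal of $Z$ is zero. For $i\ne j$ we have $Z_{ij}=\pm r_j(r_i-r_j\Gamma_{ij})$, with the plus sign for $j=1$ and the minus sign for $j=2$. The first term of (3) is $b\|Z\|^2+2b\operatorname{Re}Z_{12}Z_{21}$. By (C1), $b(\Gamma r)_j=r_j(x_j-\nu_j)$, and we find

$$\begin{aligned}
b\|Z\|^2&=\sum_jx_j\big[b(R-x_j)-2x_j(x_j-\nu_j)+bx_j\sigma_j\big],\\
2\operatorname{Re}Z_{12}Z_{21}&=Py-2mx(1+|\Gamma_{12}|^2),\\
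\operatorname{tr}(VYV^H)&=\sum_jx_j\nu_j(1-x_j)+b\big(uy-2mx|\Gamma_{12}|^2\big).
\end{aligned}$$

The last sum in (3) equals $3\sum_jx_j^2(1-2x_j+\kappa_j)$. Put $B_j=x_j^2-x_j\nu_j$. Using (4),

$$Q=b\Big[Ps+(1+2u)y-2\sum_jx_j^2\sigma_j-4mx|\Gamma_{12}|^2\Big]+\sum_j(2x_j-1)B_j-2\sum_jx_j^2(1-x_j).$$

Define

$$t=\frac{m^2+x^2}{mx}\ge2,\qquad \Lambda=\frac{P^2}{2mx}=1+\frac t2\in[2,t],\qquad \ell=\Lambda u.$$

We have $\sum_jx_j^2(1-x_j)=mx(P-ut)$ and $\sigma_j\ge|\Gamma_{12}|^2\ge y^2/(4mx)$. With $\phi(y)=(1+2u)y-\Lambda y^2$, this gives

$$Q\le b\,[Ps+\phi(y)]+\sum_j(2x_j-1)B_j-2mx(P-ut). \tag{12}$$

**• Elimination of the multipliers.** Put $\rho_2=m^2+x^2$ and $\omega_j=x_j^4/\rho_2^2$, so that $\omega_1+\omega_2\le1$. Since $\rho\le\rho_2+s^2$, we have $1/\rho\ge1/\rho_2-s^2/\rho_2^2$. Conditions (C1) and (C2) now give

$$B_j\le mx/t+\omega_js^2,\qquad bR(R-1)\le B_1+B_2+s^2. \tag{13}$$

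Let $\gamma=1+2u-\frac53s$, which exceeds $1$ by (10). Then $R(R-1)-\frac83s^2=uP+\gamma s$. From (13) and $b\ge3/4$,

$$t(uP+\gamma s)\le\tfrac83mx\le\tfrac23P^2. \tag{14}$$

Condition (C3) says that $u+s\le\frac12$. Since $\Lambda\le t$, (14) implies

$$2u\le\ell\le ut\le1,\qquad P(1-\ell)\ge\tfrac13P(1-2u)+\Lambda\gamma s. \tag{15}$$

Set $\lambda=2-u-ut=2+u-2\ell\ge1-u$. Add the nonnegative quantity $\lambda[B_1+B_2+s^2-bR(R-1)]$ to the right side of (12). The coefficient of $B_j$ becomes $\lambda+2x_j-1$, which lies between $2x-u>0$ and $\lambda+1$. Hence, by (13),

$$\sum_j(\lambda+2x_j-1)B_j\le2mx(2/t-u)+(\lambda+1)s^2.$$

Also $(P-ut)-(2/t-u)=(1-2/t)(1-ut)\ge0$. Therefore

$$\begin{aligned}Q&\le b\,[Ps+\phi(y)-\lambda R(R-1)]+(2\lambda+1)s^2\\
&\le b\,\big[Ps+\phi(y)-\lambda(uP+\gamma s)+\tfrac43s^2\big],\end{aligned} \tag{16}$$

where the last step uses $1\le\frac43b$.

**• The correlation term.** The vector $r_1G_1+r_2G_2$ has squared norm $P+y$ and first entry $P$. So $y\ge uP$. Put $D=\phi'(uP)=1+2u-2\ell P$. Then

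$$\phi(y)\le uP(1+2u-\ell P)+\frac{\max(D,0)^2}{4\Lambda}.$$

We bound $D$ in two ways. First, $2u\le\ell$ gives $D\le1-\ell$. Second, (10) and $m\le1$ give $5\ell\ge P^2\ge1+2u$. Together with $4u^2\le\ell$, this yields

$$D=(1+2u)(1-\ell)-\ell\le\ell(4-5\ell)\le4\ell(1-\ell)(1-u^2).$$

Multiplying the two bounds gives $\max(D,0)^2/(4\Lambda)\le uP(1-u)(1-\ell)^2$. Since $\lambda-(1+2u-\ell P)=(1-u)(1-\ell)$, we conclude from (15) that

$$\lambda uP-\phi(y)\ge uP(1-u)\ell(1-\ell)\ge\tfrac13u\ell(1-u^2)(1-2u)+(1-u)\ell^2\gamma s. \tag{17}$$

**• The sign of $Q$.** Let $A=\lambda+(1-u)\ell^2=1+(1-\ell)^2+u(1-\ell^2)\ge1$. By (16) and (17),

$$-Q/b\ge\tfrac13u\ell(1-u^2)(1-2u)+s\big(\gamma A-P-\tfrac43s\big).$$

Using $\ell^2\ge\ell-\frac14$, then (15) and $\Lambda\gamma\ge2$, we have

$$A\ge1+P(1-\ell)-\tfrac14(1-u)\ge1+\tfrac13P(1-2u)+2s-\tfrac14(1-u).$$

Since $\gamma A\ge\gamma+A-1$, it follows that

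$$-Q/b\ \ge\ \tfrac13u\ell(1-u^2)(1-2u)+s\Big(\frac{1+11u-8u^2}{12}-s\Big). \tag{18}$$

The last bracket is at least $1/48$. To see this, use $s<u$ when $u\le\frac14$, and $s\le\frac14$ when $\frac14\le u\le\frac12$. Thus $Q<0$, except possibly when $s=0$ and $u=\frac12$.

In that remaining case (14) gives $t=2$, so $m=x=\frac34$. Then (13) forces $b=\frac34$ and $\nu_1=\frac38$, and (C1) gives $\Gamma_{12}=\frac12$. All the $w_l$ are positive and $m<1$, so $\kappa_1>m^2=\frac9{16}$. By (4), $\sigma_1>\frac14=|\Gamma_{12}|^2$. The inequality (12) is therefore strict, and again $Q<0$.

### 3.4. The main result

Section 3.3 contradicts stability, so $h=0$. By (6), $\delta=0$ as well. Thus $G_1=e_1$, and the rest of the first row is zero.

Delete this row and this column. Restricting (2) and (3) to the remaining block shows that it is stable for the problem with $p-1$ sources and $n-1$ outputs. The assumption on $\beta$ still holds. By induction on $n$, $G$ is separating.

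Conversely, let $G$ be separating, labelled so that output $j$ recovers source $j$. Then (2) holds with $Y=\operatorname{diag}(w_1,\dots,w_n)$. For tangent $V$ we have $Q(V)\ge\sum_jw_j(\|V_j\|^2-|v_{jj}|^2)$. So $Q$ is positive definite transversally to the column phase rotations, which leave $F$ unchanged. Hence $G$ is a local minimum. If $n=p$, all separating matrices have the same cost, and one of them is a global minimum by compactness. We have proved the following.

**Theorem II:** *Let $1\le n\le p$, let the kurtoses $K_1,\dots,K_p$ be nonzero and of one sign, and let*

$$\beta\ge\tfrac32\max_l|K_l|.$$

*Then the local minima of (1) over complex $G$ are exactly the separating matrices. At every other stationary point the constrained Hessian has a negative eigenvalue. If $n=p$, every local minimum is global.*

The part of [9, Theorem II] that concerns the penalized criterion is the case $n=p=2$, $K_1=K_2$, $\beta=2|K_1|$.

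The description of the local minima carries over to the beamformer $W$ when $G=CW$ and the channel $C$ has rank $p$, because $W\mapsto CW$ is then linear and onto.

**Corollary:** *Under the assumptions of Theorem II, the gradient descent flow of $F$ on the constraint set converges to a separating matrix from almost every initial point.*

**Proof:** Every gradient trajectory of a real analytic function on a compact real analytic Riemannian manifold converges to a stationary point [8]. For a $C^1$ diffeomorphism, the initial points whose iterates converge to some fixed point where the differential has an eigenvalue of modulus greater than one form a null set [7]. Apply this to the time-one map of the flow. Its differential at a stationary point is $\exp(-\operatorname{Hess}F)$. By Theorem II, this has an eigenvalue greater than one unless the point is separating. □

## 4. UNDESIRED MINIMA FOR SMALLER WEIGHTS

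**Theorem III:** *Let $n=p\ge2$, let the kurtoses be nonzero and of one sign, and let $w_1=\max_lw_l$. Put $S=w_1+w_2$ and $\Delta=w_1-w_2$. Problem (1) has a non-separating local minimum if $0<\beta\le w_1$, and also if*

$$w_1<\beta<\beta_*:=\frac S2+\frac{\Delta\big(\Delta+\sqrt{\Delta^2+8S^2}\big)}{4S}. \tag{19}$$

*Since $\beta_*\to\frac32w_1$ as $w_2\to0$, the constant $3/2$ in Theorem II cannot be lowered for any $n=p\ge2$.*

**Proof:**

*Two sources.* Write $|g_{1j}|=\cos\theta_j$ and $|g_{2j}|=\sin\theta_j$. Let $f(\theta)=w_1\cos^4\theta+w_2\sin^4\theta$. The triangle inequality gives

$$F(G)\ge\Phi(\theta_1,\theta_2):=-f(\theta_1)-f(\theta_2)+\beta\cos^2(\theta_1+\theta_2),$$

with equality at the non-separating matrix

$$G_0=\begin{bmatrix}\cos\theta&\cos\theta\\ \sin\theta&-\sin\theta\end{bmatrix}.$$

It is therefore enough to find a local minimum of $\Phi$ of the form $(\theta,\theta)$.

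If $\beta\le w_1$, take $\theta=0$. We have $f(\theta_j)\le w_1(1-\frac12\sin^22\theta_j)$, and $\sin^2$ is convex near zero. So, for small angles,

$$\Phi(\theta_1,\theta_2)-\Phi(0,0)\ge\tfrac12w_1(\sin^22\theta_1+\sin^22\theta_2)-\beta\sin^2(\theta_1+\theta_2)\ge0.$$

Now assume (19), which implies $\Delta>0$. With $c=\cos2\theta$,

$$\Phi(\theta,\theta)=-S/2+(\beta-S/2)c^2-\Delta c.$$

This has a nondegenerate minimum at $c=\Delta/(2\beta-S)\in(0,1)$. By symmetry, that point is stationary for $\Phi$, and $(1,1)$ and $(1,-1)$ are eigenvectors of the Hessian. The second derivative in the direction $(1,-1)$ is

$$-2f''(\theta)=4\,[S(2c^2-1)+\Delta c],$$

which is positive exactly when $\beta<\beta_*$.

*More sources.* Let $\mathcal N$ be the manifold of feasible block-diagonal matrices with block sizes $2,1,\dots,1$. The matrix $G_*=\operatorname{diag}(G_0,I)$ is a local minimum of $F$ on $\mathcal N$. At every point of $\mathcal N$ the gradient is block-diagonal, so the first derivatives normal to $\mathcal N$ vanish.

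At $G_*$ we have $Y=\operatorname{diag}(Y_0,w_3,\dots,w_p)$. The block $Y_0$ is positive semidefinite by the first paragraph of the proof of Theorem I, which holds for every $b$. A normal direction $V$ vanishes on the diagonal blocks. The last sum in (3) is then zero, and so $Q(V)\ge0$. If $Q(V)=0$, the second term of (3) gives $V_j=0$ for $j\ge3$, and the first term then gives $V=0$.

The normal Hessian is thus positive definite at $G_*$, and hence near it. Taylor's formula along the normals to $\mathcal N$ shows that $G_*$ is a local minimum of (1). □

The assumption of a common sign cannot be dropped either. For two sources with $K_2=-K_1$, we have $|K(z_j)|=w_1\cos2\theta_j$ when $0\le\theta_j<\pi/4$. The two-source argument then applies with $w_2$ replaced by $-w_1$, so that $S=0$ and $\Delta=2w_1$. It gives a non-separating local minimum of the absolute-kurtosis criterion for every $\beta>0$, at $c=\min(1,w_1/\beta)$.

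## 5. CONCLUSIONS

For complex noiseless mixtures of sources with nonzero kurtoses of one sign, a correlation penalty of weight at least $\frac32\max_l|K_l|$ removes all undesired local minima of the kurtosis criterion, whatever the number of sources. Gradient flow then separates from almost every starting point. No smaller constant works for this whole class of sources.

Two cases are not settled here. If all the absolute kurtoses equal $w$, our results leave the range $w<\beta<\frac32w$ undecided for general $p$. We also make no claim for real square $G$, since the proof of Theorem I uses a complex direction when $G$ is invertible.
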